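# PROBABILITY PLOTTING OF DISCRIMINANT RATIOS FROM EXCHANGEABLE DATA IN SMALL EQUAL GROUPS

Claude

*Autonomous unpublished manuscript*

This report takes up two questions left open by Wachter (1976), who proposed plotting multiple discriminant ratios against the quantiles of a limit law derived for normal data. Does the law survive without normality, and how fast is it approached? We assume only that the observations are exchangeable, that the groups have a common fixed size $k\ge3$, and that the ratio of the number $p$ of variables to the number $n$ of observations stays away from 0 and 1.

The answers depend on one observable number, the variance $v$ of the leverages. Wachter's law holds if and only if $v\to0$. Away from the ends of its support, with high probability every ratio lies within $O(\log n+nv^2)$ ranks of its plotting position. If $nv^2=o(\sqrt{\log n})$, each such ratio is asymptotically normal, with a variance that does not depend on the data. For data in general position, rescaling the observations makes $nv^2$ negligible. One special data set yields logarithmic rigidity and a central limit theorem for the bulk eigenvalues of random regular graphs of any fixed degree $k\ge3$.

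The practical problem arises when a plot bends away from the 45° line. The analyst would like to conclude that the groups differ, but long tails or dependence among the variables might be to blame. To separate these explanations we hold the data fixed and let only the allocation to groups be random.

\* \* \*

Let $Z$ be a real mean-centered $p$ by $n$ data matrix of rank $p$, and let $P$ be the projection onto its row space. The columns fall into $m$ groups of size $k$, so $n=mk$. Let $J$ be the projection onto the vectors constant on groups. The discriminant ratios $L_1\le\dots\le L_p$ are the roots of $\det(ZJZ^\top-xZZ^\top)=0$, and $K$ is their empirical distribution function. The leverages are the diagonal entries of $P$. Put
$$\beta=p/n,\qquad \mu=1/k,\qquad v=\frac1n\sum_i(P_{ii}-\beta)^2,\qquad \sigma=\sqrt{\beta(1-\beta)\mu(1-\mu)},$$
$$A^2,\ B^2=\beta+\mu-2\beta\mu\mp2\sigma,\qquad s(x)=(x-\beta-\mu+2\beta\mu)/\sigma .$$
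Wachter's law has density
$$\sqrt{(x-A^2)(B^2-x)}\,\big/\,\big(2\pi\beta x(1-x)\big)$$
on $[A^2,B^2]$, with atoms $(\beta-\mu)_+/\beta$ at 0 and $(\beta+\mu-1)_+/\beta$ at 1. Call its distribution function $R$. The plotting points $X_i$ are its $i/(p+1)$ quantiles.

**Theorem 1:** Suppose

1. $k\ge3$, and the columns are allocated to $m$ groups of size $k$ uniformly at random.
2. $Z$ is any fixed mean-centered matrix of rank $p$, and $\varepsilon\le\beta\le1-\varepsilon$ with $\varepsilon>0$.
3. $\mathcal I$ is the interval $[A^2+\varepsilon,\,B^2-\varepsilon]$.

Then there is a constant $C=C(k,\varepsilon)$ such that, for all $t\ge1$ and $x\in\mathcal I$,
$$\Pr\Big\{p\,|K(x)-R(x)|>C\big(nv^2+t+\sqrt{t\log n}\big)\Big\}\le Ce^{-t},\tag{1}$$
$$\Pr\Big\{p\sup_{\mathcal I}|K-R|>C\big(nv^2+t+\log n\big)\Big\}\le Ce^{-t}.\tag{2}$$

**Theorem 2:** Suppose 1–3 hold with $k$ and $\varepsilon$ fixed, $n\to\infty$, and $nv^2=o(\sqrt{\log n})$. Then for any $x=x(n)\in\mathcal I$, and any $i=i(n)$ with $X_i\in\mathcal I$, each of
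$$\frac{\pi p\,(K(x)-R(x))}{\sqrt{\log n}},\qquad \frac{\pi p\,R'(X_i)\,(L_i-X_i)}{\sqrt{\log n}}$$
converges in distribution to the standard normal law.

**Theorem 3:** Suppose 1 and 2 hold, and let $f=s^4-4s^2+2$. Then, with an error bounded in terms of $k$ and $\varepsilon$,
$$E\;p\int f\,d(K-R)=\frac{nv^2}{(k-1)\beta^2(1-\beta)^2}+O(1).$$

In particular the expected supremum of $p|K-R|$ over the whole line is at least $nv^2/C-C$.

**Corollary 1:** Suppose the observations $z_1,\dots,z_n\in\mathbb R^p$ are random and exchangeable, the groups are fixed and of fixed size $k\ge3$, and $p/n$ has a limit in $(0,1)$.

(a) If the centered data have rank $p$, then $K$ converges weakly in probability to Wachter's law if and only if $v\to0$ in probability.

(b) If any $p$ observations are linearly independent, there are positive factors $\gamma_i$, unique up to a common multiple, for which the uncentered vectors $\gamma_iz_i$ have equal leverages. The ratios computed from these vectors, after centering, satisfy (1) and (2) without the term $nv^2$, and they satisfy the conclusion of Theorem 2. (Should centering lower the rank, a redundant variable is dropped.)

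**Corollary 2:** Fix $k\ge3$ and $\varepsilon>0$. Let $\mathcal N(z)$ count the adjacency eigenvalues not exceeding $z$ of a uniformly random simple $k$-regular graph on $m$ vertices. Let $F_k$ be the Kesten–McKay distribution function, with density $k\sqrt{4(k-1)-z^2}/(2\pi(k^2-z^2))$. Then for $t\ge1$, with probability at least $1-Ce^{-t}$,
$$|\mathcal N(z)-mF_k(z)|\le C(t+\log m)\quad\text{for all } |z|\le2\sqrt{k-1}-\varepsilon .$$
For each such $z$, $\pi(\mathcal N(z)-mF_k(z))/\sqrt{\log m}$ is asymptotically standard normal.

The normal theory is in Wachter (1980). Erdős & Farrell (2013) obtained the law on short intervals for matrices with independent entries. For randomly permuted matrices, Au et al. (2021) proved asymptotic freeness over the diagonal, and Imbert (2026) gave rates for resolvents. The qualitative statement in Corollary 1(a) is within reach of that theory. The main contribution here is Theorems 1 and 2, which work at the scale of single roots. The variance of the leverages already appears in the randomization moments of Box & Watson (1962).

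For regular graphs of fixed degree, the limit law of McKay (1981) was localized by Bauerschmidt, Huang & Yau (2019). The best earlier counting bound known to us is $m^{o(1)}$, due to Huang, McKenzie & Yau (2024); unlike ours, their theorem reaches the edges. The order $\log n$ is the one shown to be exact in the bulk for Wigner matrices and log-gases by Bourgade, Lopatto & Zeitouni (2023), who name random graphs among the cases still to be studied. The variance in Theorem 2 is that of the Gaussian orthogonal ensemble; see Gustavsson (2005) and O'Rourke (2010).

The difficulty is that the entries of $P$ need not be small, so there is no averaging within a row. We express the count of roots as the argument of a determinant and eliminate the groups one at a time. After a shift and a change of scale the remaining matrix is exactly unitary, so it stays bounded however nearly singular a pivot may be. With $N$ observations left, a step typically turns the argument by an amount of variance about $k/N$, and these variances add up to $\log n$.

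Several ingredients are borrowed. Identity (3) is of the Ihara–Bass type (Bass (1992)). Unitary secular determinants are familiar from Kottos & Smilansky (1999). Arguments of characteristic polynomials were split into small increments, for invariant ensembles, by Bourgade et al. (2008) and Killip (2008). Lemma 3 uses the differential equation method of Wormald (1995).

\* \* \*

We first turn the count into an angle. Constants $C$, and those implied by $O(\cdot)$, depend only on $k$ and $\varepsilon$. We write $\|\cdot\|$ for the operator norm, $\mathbf 1$ for a vector of ones, and $\det^\circ$ for the determinant of a restriction to $\mathbf 1^\perp$. Put
$$Q=\frac{P-\beta I}{\sqrt{\beta(1-\beta)}},\qquad Y=\frac{J-\mu I}{\sqrt{\mu(1-\mu)}},\qquad y=\frac1{\sqrt{k-1}} .$$
Each of $Q$ and $Y$ has two distinct eigenvalues, with product $-1$. The matrix $Y$ has one block $Y_0=y(\mathbf 1\mathbf 1^\top-I)$ for each group, so its diagonal vanishes and $Y^{-1}\mathbf 1=y\mathbf 1$. With $\alpha_0=\beta(1-\mu)/\sigma$ and $\alpha_1=\beta\mu/\sigma$,
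$$\det{}^\circ(I-wYQ)=(1+\alpha_0w)^{m-1-p}(1-\alpha_1w)^{n-m-p}\prod_{i=1}^p\big(1-s(L_i)w+w^2\big).\tag{3}$$

To see this, split $\mathbf 1^\perp$ into irreducible lines and planes invariant under $P$ and $J$. Both sides are multiplicative if $p$, $m-1$ and $n-1$ are read as the two ranks and the dimension. On a plane, both ranks are one, $\operatorname{tr}PJ$ is a root $L$, $\det YQ=1$, and $\operatorname{tr}YQ=s(L)$. On a line, $YQ$ is one of $-\alpha_0^{\pm1},\alpha_1^{\pm1}$, and we use $s(0)=-\alpha_0-1/\alpha_0$ and $s(1)=\alpha_1+1/\alpha_1$.

For $A^2<x<B^2$ write $s(x)=2\cos\theta$ with $0<\theta<\pi$. Then
$$\pi p(1-R(x))=p\theta+(m-p)\arg(1+\alpha_0e^{i\theta})+(n-m-p)\arg(1-\alpha_1e^{i\theta}).\tag{4}$$
Indeed the two arguments have $\theta$-derivatives $\frac12-\frac{\mu-\beta}{2x}$ and $\frac12-\frac{1-\mu-\beta}{2(1-x)}$. Both sides of (4) therefore have derivative $n(x-A^2)(B^2-x)/(2x(1-x))$, and both tend to $\pi(p+m-n)_+$ as $\theta\to0$.

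Fix $x\in\mathcal I$, so that $\sin\theta\ge1/C$. Choose the complex number $c$ for which $2\operatorname{Re}c$ is the sum of the two eigenvalues of $Y^{-1}$ and $2\operatorname{Re}(\bar ce^{i\theta})$ is the sum of the two eigenvalues of $Q$. Then $|c|\le C$. All eigenvalues of $Y^{-1}$ and of $e^{i\theta}Q$ lie on the circle
$$|z|^2-2\operatorname{Re}(\bar cz)=1 ,$$
which has center $c$ and radius $r=\sqrt{1+|c|^2}$ and encloses 0. In particular $\Omega=(Y^{-1}-cI)/r$ is unitary.

Now take any $N$ indices divided into groups of size $k$, with the corresponding $Y$. Let $\mathcal K_N$ be the convex set of complex symmetric matrices $S$ such that $S\mathbf 1=y\mathbf 1$ and $U=(S-cI)/r$ has norm less than one on $\mathbf 1^\perp$. On this set $\det^\circ(I-YS)$ is a constant multiple of $\det^\circ(I-\Omega^*U)$, a product of eigenvalues in the right half plane. It therefore has a continuous argument $\Phi(S)$ that vanishes at $S=y\mathbf 1\mathbf 1^\top/N$, and $|\Phi|\le\pi N$.

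Likewise, on the $k$ by $k$ matrices $T$ with $\|T-cI\|<r$, the determinant $\det(I-Y_0T)$ has a continuous argument $\varphi(T)$ with $\varphi(0)=0$ and $|\varphi|\le\pi k$.

For a group $G$ with complement $G'$, put $V=S_{G'G}$ and
$$S'=S_{G'G'}+\Delta,\qquad \Delta=V(Y_0^{-1}-S_{GG})^{-1}V^\top .\tag{5}$$

**Lemma 1:** If $N\ge2k$ and $S\in\mathcal K_N$, then $\|S_{GG}-cI\|<r$, $S'\in\mathcal K_{N-k}$, and $\Phi(S)=\varphi(S_{GG})+\Phi(S')$.

*Proof.* $U$ strictly shortens every vector that is not a multiple of $\mathbf 1$, which gives the first assertion. From $S\mathbf 1=y\mathbf 1$ we get $(Y_0^{-1}-S_{GG})\mathbf 1=V^\top\mathbf 1$, and hence $S'\mathbf 1=y\mathbf 1$.

Let $U'=(S'-cI)/r$. Given a vector $b$ on $G'$, put $a=(\Omega_{GG}-U_{GG})^{-1}U_{GG'}b$. Then $U(a,b)=(\Omega_{GG}a,\,U'b)$, so
$$|b|^2-|U'b|^2=|(a,b)|^2-|U(a,b)|^2.\tag{6}$$
This shows that $S'\in\mathcal K_{N-k}$.

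For a symmetric matrix annihilating $\mathbf 1$, $\det^\circ$ is $N$ times any principal cofactor. Apply Schur's formula to a cofactor of $Y^{-1}-S$ that omits an index in $G'$. This gives
$$\det{}^\circ(I-YS)=\tfrac{N}{N-k}\,\det(I-Y_0S_{GG})\,\det{}^\circ(I-Y_{G'G'}S').$$
All three arguments vanish at $S=y\mathbf 1\mathbf 1^\top/N$, and continuity finishes the proof. ∎

Start from
$$S(w)=y\mathbf 1\mathbf 1^\top/n+wQ(I-\mathbf 1\mathbf 1^\top/n),$$
which lies in $\mathcal K_n$ for $w=ue^{i\theta}$, $0\le u<1$. We want to let $u\uparrow1$. The principal minors of $I-YS(w)$ on proper unions of groups are polynomials in $w$ that do not vanish at 0. So, apart from finitely many $x$, no allocation has a singular pivot at $u=1$ or a root equal to $x$. By right continuity of $K$ we may ignore the exceptional $x$.

Draw the groups one after another, each uniformly from the indices that remain. Starting at $S_n=S(e^{i\theta})$, rule (5) produces $S_n,S_{n-k},\dots$ and pivot angles $\varphi_n,\varphi_{n-k},\dots$. By (6), every $(S_N-cI)/r$ is unitary. Hence each $S=S_N$ satisfies
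$$\|S\|\le C,\qquad S\mathbf 1=y\mathbf 1,\qquad \sum_j|S_{ij}|^2=1+2\operatorname{Re}(\bar cS_{ii}).\tag{7}$$
Every update $\Delta=S'-S_{G'G'}$ thus has norm at most $C$ and rank at most $k$.

For $0<u<1$ the number $w+1/w$ lies in the lower half plane. So the continuous argument of $1-s(L_i)w+w^2=w(w+1/w-s(L_i))$ tends to $\theta$ if $L_i<x$, and to $\theta-\pi$ if $L_i>x$. By (3) and (4),
$$\Phi(S_n)=\pi p(K(x)-R(x))-\arg(1+\alpha_0e^{i\theta}).$$
Lemma 1 now gives, for any $M\ge2k$,
$$\Big|\pi p(K(x)-R(x))-\sum_{N\ge M}\varphi_N\Big|\le\pi(M+1).\tag{8}$$
Here and below $N$ runs over multiples of $k$ not exceeding $n$.

\* \* \*

We next examine one step. Write $d_i=S_{ii}$ and let $W$ be $S$ with its diagonal set to zero. Put $q_i=\sum_jW_{ij}^2$ and $\ell_i=\sum_j|W_{ij}|^4$. Let $\tau,\delta,q,\ell$ be the averages over $i$ of $d_i,|d_i|^2,q_i,\ell_i$ respectively, and put
$$\psi=|\tau|^2+\delta^2,\qquad \omega=|q|+\sqrt\ell+\sqrt\delta+N^{-1/2},\qquad \rho=\sqrt\delta\,(|\tau|+\delta+N^{-1/2})+1/N.$$
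All these quantities are bounded, and $|\tau|\le\sqrt\delta$.

**Lemma 2:** Let $N\ge2k$, and condition on the groups already drawn. Then
$$|E\varphi|\le C(\psi+\omega/N),\qquad E\varphi^2=k/N+O(\omega/N+\delta/\sqrt N+\delta^2).\tag{9}$$
Each of the totals $N\tau,N\delta,Nq,N\ell$ changes by at most $C$ in the step. The changes in the first two have second moments $O(\delta+1/N)$. The expected changes are
$$\begin{aligned}
N\tau:&\quad -k\tau(1-q)+O(\rho),\\
N\delta:&\quad -k\delta\big(1-\ell/(k-1)\big)+O(\rho),\\
Nq:&\quad -2kq+kq^2+O(\sqrt\delta+N^{-1/2}),\\
N\ell:&\quad -2k\ell+k\ell^2/(k-1)+O(\sqrt\delta+N^{-1/2}).
\end{aligned}$$

*Proof.* List $G$ in random order as $a_1,\dots,a_k$. Let $F$ be a matrix of bounded norm, and let $f_1,\dots,f_k$ be bounded functions of an index, with averages $\operatorname{av}f_j$ and root mean squares $\operatorname{rms}f_j$. We use four facts about sampling.

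(i) The mean of a nonnegative function of the $a_j$ is at most $C$ times its mean for independent indices. In particular $E|F_{a_1a_2}|^2\le C/N$.

(ii) $E\prod f_j(a_j)=\prod\operatorname{av}f_j+O(N^{-1}\operatorname{rms}f_1)$. This follows on restoring the tuples with a repeated index.

(iii) $|E\,F_{a_1a_2}\prod f_j(a_j)|\le CN^{-1}\prod\operatorname{rms}f_j+CN^{-3/2}$. Averaging first over $a_3,\dots,a_k$ gives $\prod_{j\ge3}\operatorname{av}f_j+O(1/N)$, and what remains is a bilinear form in the off-diagonal part of $F$.

(iv) A product of two entries of $W$, or two of $\operatorname{Im}W$, belonging to different pairs in $G$ has mean $O(N^{-2})$. Indeed the row sums $y-d_i$ and the row norms of $W$ are bounded. So the total over pairs sharing one index is $O(N)$, and the total over disjoint pairs is $O(N^2)$.

Below, $a,b,b'$ range over $G$. Write $S_{GG}=D+W_G$ with $D$ diagonal, and put
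$$H=Y_0S_{GG},\qquad g=\sum_{a\ne b}\Big(\sum_i|W_{ia}W_{ib}|^2\Big)^{1/2}.$$
By (i) and (7),
$$E\|D\|^2\le C\delta,\quad E(\|W_G\|^2+g^2)\le \frac CN,\quad E\|W_G\|^4\le \frac{C\ell}N,\quad E\|D\|^2\|W_G\|^2\le \frac{C\delta}N.$$
Because $Y_0$ has zero diagonal, consecutive factors $d_a$ in $DY_0D$ and $DY_0DY_0D$ carry different indices. Therefore
$$E\|H^2\|^2\le C\big(\delta^2+(\delta+\ell)/N\big),\qquad E\|H^3\|\le C\rho.\tag{10}$$

*The angle.* We have
$$\varphi=-\operatorname{Im}\operatorname{tr}(H+H^2/2+H^3/3)+O(\|H^2\|^2).$$
This follows from the logarithmic series if $\|H^2\|\le\frac12$, and from boundedness otherwise.

Since $EW_{a_1a_2}=(y-\tau)/(N-1)$ and $y$ is real, $E\operatorname{Im}\operatorname{tr}H=O(|\tau|/N)$. Expand $\operatorname{tr}H^2$ and $\operatorname{tr}H^3$ into monomials in $D$ and $W_G$.

- Those in $D$ alone involve distinct indices, and have mean $O(|\tau|^2+\sqrt\delta/N)$ by (ii).
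- Those with one factor from $W_G$ have mean $O(\sqrt\delta/N+N^{-3/2})$ by (iii).
- Products of exactly two entries of $W_G$ have mean $O(|q|/N+N^{-2})$ by (iv).
- The rest are bounded by $C(\|D\|+\|W_G\|)\|W_G\|^2$, whose mean is $O((\sqrt\delta+\sqrt\ell)/N)$.

With (10) this proves the first half of (9).

Next, $\operatorname{tr}H=2y\sum_{a<b}W_{ab}$, and (7) gives
$$E(\operatorname{Im}W_{a_1a_2})^2=\frac{1-\operatorname{Re}q+O(\sqrt\delta)}{2(N-1)}.$$
So $E(\operatorname{Im}\operatorname{tr}H)^2=(k/N)(1+O(\omega))$ by (iv). The second half of (9) follows from $\varphi=-\operatorname{Im}\operatorname{tr}H+O(\|H^2\|)$ and (10).

*The update.* Since $\Delta=V(I-H)^{-1}Y_0V^\top$, we have for $j=1,2,3$
$$\|\Delta-V(I+\dots+H^{j-1})Y_0V^\top\|\le C\|H^j\|.\tag{11}$$
For $\|H^j\|\le\frac12$ this is the geometric series, and otherwise both matrices on the left are bounded. Their difference has rank at most $k$, so (11) holds in the trace and Hilbert–Schmidt norms too.

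Let $F$ be symmetric, of bounded norm, and determined by $S$. Then $V^\top F_{G'G'}V=(WFW)_{GG}+O(\|W_G\|)$, and the error is $O(\|W_G\|^2)$ if $F$ is diagonal. A trace against $Y_0$ involves only off-diagonal entries. Hence (11) with $j=1$ and (i) give
$$|\operatorname{tr}F_{G'G'}\Delta|\le C,\qquad E|\operatorname{tr}F_{G'G'}\Delta|^2\le C(\delta+1/N).\tag{12}$$
For diagonal $F$ we also have
$$E\operatorname{tr}F_{G'G'}\Delta=k\tau\,N^{-1}\operatorname{tr}WFW+O(\rho).\tag{13}$$

To prove (13), use $j=3$. Up to a mean error $O(\rho)$, the trace is that of
$$\big(Y_0+Y_0W_GY_0+Y_0DY_0+Y_0DY_0DY_0\big)(WFW)_{GG}.$$
The first two terms contribute $O(1/N)$, by (iii) and (i). The last two contribute $O(\sqrt{\delta/N})$ against the off-diagonal entries of $WFW$. Against its diagonal entries, by (ii), the third gives the main term of (13) up to $O(1/N)$, and the fourth gives $O(|\tau|^2+1/N)$.

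*The totals $N\tau$ and $N\delta$.* The change in $N\tau$ is $\operatorname{tr}\Delta-\operatorname{tr}D$, so its assertions follow from (12) and (13) with $F=I$.

With $F=\operatorname{diag}(\bar d_i)$, the change in $N\delta$ is
$$-\sum_a|d_a|^2+2\operatorname{Re}\operatorname{tr}F_{G'G'}\Delta+\sum_i|\Delta_{ii}|^2 .$$
Here $|\operatorname{tr}WFW|\le CN\sqrt\delta$, so the middle term has mean $O(\rho)$. By (11) with $j=2$, the vector $(\Delta_{ii})$ differs from the vector with entries $y^2\sum_{a\ne b}d_bW_{ia}^2$ by at most $C(g+\|W_G\|+\|H^2\|)$ in length. This error has mean square $O(\delta^2+1/N)$. The second vector has squared length
$$y^4\sum_a\ell_a\Big|\sum_{b\ne a}d_b\Big|^2+O(g^2+\|W_G\|^2),$$
whose mean is $k\delta\ell/(k-1)+O(|\tau|^2+1/N)$ by (ii). Cauchy–Schwarz now gives $E\sum|\Delta_{ii}|^2=k\delta\ell/(k-1)+O(\rho)$. The first and last sums in the change are bounded and have means $O(\delta+1/N)$. With (12) this gives the second moment.

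*The totals $Nq$ and $N\ell$.* Call a quantity negligible if it is bounded and its mean modulus is $O(\sqrt\delta+N^{-1/2})$. Up to negligible terms, deleting the rows and columns in $G$ subtracts $2\sum q_a$ from $Nq$ and $2\sum\ell_a$ from $N\ell$.

It remains to expand $(W_{ij}+\Delta_{ij})^2$ and $|W_{ij}+\Delta_{ij}|^4$ and sum over $i\ne j$ in $G'$. The terms linear in $\Delta$ are negligible by (12), with $F=W$ and $F_{ij}=|W_{ij}|^2\overline{W}_{ij}$ respectively. The latter matrix has bounded absolute row sums, hence bounded norm.

In all other terms we may replace $\Delta$ by $\Delta^0=VY_0V^\top$, because the difference is negligible in Hilbert–Schmidt norm. The diagonal of $\Delta^0$ has length $O(g)$, so the terms $i=j$ may be included. Also $E|\Delta^0_{ij}|^2\le C/N^2$ by (i), where the entry is read as zero if $i$ or $j$ is in $G$. The remaining mixed terms of the fourth power total at most $C(\sum|W_{ij}\Delta^0_{ij}|^2)^{1/2}$, so they are negligible.

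Finally, up to negligible terms,
$$\sum_{i,j}(\Delta^0_{ij})^2=\operatorname{tr}(Y_0V^\top V)^2=y^2\sum_{a\ne b}q_aq_b,\qquad \sum_{i,j}|\Delta^0_{ij}|^4=y^4\sum_{a\ne b}\ell_a\ell_b .$$
For the first formula, $(W^2)_{bb'}$ is negligible when $b\ne b'$. For the second, expand $\Delta^0_{ij}=y\sum_{a\ne b}W_{ia}W_{jb}$; a sum over $i$ of four factors is $O(g)$ unless all four come from one column. Fact (ii) gives the stated means. ∎

\* \* \*

The errors in (9) must now be summed along the whole elimination.

**Lemma 3:** There is a constant $C_0\ge2k$ with the following property. If $t\ge1$ and $M=C_0(t+nv^2)$, then with probability at least $1-Ce^{-t}$,
$$\sum_{N\ge M}\psi_N\le M,\qquad \sum_{N\ge M}\omega_N/N\le C .$$

*Proof.* We may assume $M\le n$, and hence that $n$ is large. Since $\operatorname{tr}Q=0$ and $\operatorname{tr}Q^2=n$, the definition of $S_n$ and (7) give
$$n\psi_n\le C(nv^2+1),\qquad q_n=e^{2i\theta}+O(\delta_n+1/n),\qquad \ell_n\le1+C\sqrt{\delta_n}.$$

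*Step 1: the drift of $N\psi$.* By Lemma 2, the quantity $N\psi=(|N\tau|^2+(N\delta)^2)/N$ changes by $O(\sqrt\psi+1/N)$ in a step. Its expected change is
$$-\frac{kN}{N-k}\Big[(1-2\operatorname{Re}q)|\tau|^2+\Big(1-\frac{2\ell}{k-1}\Big)\delta^2\Big]+O\big(\sqrt\delta\,\psi+\sqrt\delta/N+N^{-2}\big).$$
Young's inequality bounds the term $O(\sqrt\delta/N)$ by $\delta^2/4+CN^{-4/3}$. So the expected change is always at most $C\psi+CN^{-4/3}$. For a small constant $\delta_*>0$, it is at most $-\psi+CN^{-4/3}$ whenever
$$|q|\le\tfrac14,\qquad \ell\le\tfrac14,\qquad \delta\le\delta_* .\tag{14}$$

*Step 2: the equations for $q$ and $\ell$.* Lemma 2 also gives
$$q_{N-k}=q_N+\frac kN\Big(-q_N+q_N^2+O(\sqrt{\delta_N}+N^{-1/2})\Big)+\xi_N,\tag{15}$$
where the $\xi_N$ are martingale differences bounded by $C/N$. The same holds for $\ell$, with $\ell^2/(k-1)$ in place of $q^2$.

In the time $u=\log(n/N)$ these are perturbed Euler schemes for $\dot q=-q+q^2$ and $\dot\ell=-\ell+\ell^2/(k-1)$. The solution of the first equation starting at $e^{2i\theta}$ satisfies
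$$|q(u)|^{-2}=1+4e^u(e^u-1)\sin^2\theta .$$
Because $k\ge3$, a solution of the second starting in $[0,\frac32]$ is at most $\frac32e^{-u/4}$. Choose a constant $u_1$ after which both are below $\frac1{16}$ in modulus. Let $n_1$ be the largest multiple of $k$ not exceeding $ne^{-u_1}$.

*Step 3: a supermartingale.* Stop the process at the first size $N\le n_1$ at which (14) fails, and in any case at size $k$. Put
$$\Lambda_N=\max(1,N/n_1)^{\Gamma}\,N\psi_N+\tfrac12\sum_{N'>N}\psi_{N'} .$$
If the constant $\Gamma$ is large, the decrease of the weight absorbs the drift $C\psi$ while $N>n_1$. The weight is bounded. Until the process stops, therefore, $\Lambda$ has increments $O(\sqrt\psi+1/N)$ with conditional means at most $-\psi/2+CN^{-4/3}$.

It follows that, for a small constant $\lambda>0$, a step multiplies $e^{\lambda\Lambda}$ by a factor of conditional mean at most $1+CN^{-4/3}$. These bounds have a bounded product. By the maximal inequality for nonnegative supermartingales there is $C_1\ge1$ such that, with probability at least $1-e^{-t}$,
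$$\Lambda_N\le C_1(t+nv^2)\quad\text{up to and including the stopping size.}\tag{16}$$

*Step 4: the process does not stop early.* Let $\eta$ be a small constant; no constant so far depends on it. Take $C_0=C_1/\eta^4$ and $\eta_N=\eta(M/N)^{1/4}$. On (16), both $\sqrt{\delta_N}$ and $N^{-1/2}$ are at most $\eta_N$.

Let $\zeta_N=\sum_{N'>N}\xi_{N'}$. Azuma's inequality gives
$$\Pr\{|\zeta_N|>\eta_N\}\le4\exp(-\eta^2\sqrt{MN}/C).$$
Since $\eta^2M\ge t/\eta^2$, for small $\eta$ the sum of these probabilities over $N\ge M$ is at most a constant times $e^{-t}$. Discard these events and their analogues for $\ell$.

Then $\tilde q_N=q_N-\zeta_N$ obeys (15) with error $O(\eta_N)$ and without $\xi_N$. If $n_1\ge M$, Gronwall's inequality on the bounded time interval up to $n_1$ gives $|\tilde q_{n_1}|\le\frac1{16}+C\eta\le\frac18$. Afterwards, as long as $|\tilde q_N|\le\frac14$,
$$|\tilde q_{N-k}|\le\Big(1-\frac{3k}{4N}\Big)|\tilde q_N|+\frac{C\eta_N}N .$$
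Induction, and the same argument for $\ell$, give
$$\max(|q_N|,\ell_N)\le\tfrac18(N/n_1)^{1/2}+C\eta_N$$
for $M\le N\le n_1$, up to and including the stopping size. For small $\eta$ these bounds imply (14). So the process does not stop at any $N\ge M$.

Now (16) gives $\sum\psi_N\le2\eta^4M\le M$. Moreover $\omega_N\le C(N/n)^{1/4}+C(M/N)^{1/8}$ for all $N\ge M$, this being trivial for $N>n_1$. Summing proves the second bound. ∎

*Proof of Theorems 1 and 2.* If $M>n$, (1) is trivial. Otherwise subtract from each $\varphi_N$ in (8) its conditional mean, obtaining bounded martingale differences. On the event of Lemma 3, (9) shows that the conditional means total $O(M)$ in modulus. Since $\sum\delta_N/\sqrt N\le C\sqrt{M\log n}$, the conditional variances total
$$\log n+O\big(M+\sqrt{M\log n}\big).\tag{17}$$

By Freedman (1975), the probability that such a martingale exceeds $a$ in modulus while its conditional variances total at most $b$ is at most $2\exp(-a^2/(2b+Ca))$. Taking $b=C(\log n+M)$ proves (1). For (2), apply (1) with $t+\log n$ at $n+1$ equally spaced points of $\mathcal I$, and use the monotonicity of $K$ and the bound $R'\le C$ on $\mathcal I$.

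For Theorem 2 let $t\to\infty$ with $t=o(\sqrt{\log n})$, so that $M=o(\sqrt{\log n})$. After division by $\sqrt{\log n}$, the martingale differences are uniformly small, and by (17) the total of their conditional variances tends to 1 in probability. The martingale central limit theorem (Hall & Heyde (1980), Corollary 3.1) gives the first limit. The second follows because $L_i\le x$ exactly when $pK(x)\ge i$, while at $x=X_i+z\sqrt{\log n}/(\pi pR'(X_i))$ we have $pR(x)=i+z\sqrt{\log n}/\pi+O(1)$. ∎

\* \* \*

*Proof of Theorem 3.* The coefficient of $w^4$ in the logarithm of (3) gives
$$\operatorname{tr}(YQ)^4=p\int f\,dK+(m-p)\alpha_0^4+(n-m-p)\alpha_1^4+O(1).$$
On $[A^2,B^2]$ we have $f=2\cos4\theta$. Expanding the arguments in (4) in sine series yields
$$p\int f\,dR=-(m-p)\alpha_0^4-(n-m-p)\alpha_1^4 .$$
(When $\alpha_j>1$, the series produces $-\alpha_j^{-4}$ in place of $\alpha_j^4$. The atom at $j$, where $f(j)=\alpha_j^4+\alpha_j^{-4}$, makes up the difference.) So it suffices to compute $E\operatorname{tr}(YQ)^4$.

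Sort the terms of the trace by the pattern of coincidences among their eight indices. A pattern is a connected graph on $\nu$ vertices with four $Q$-edges and four $Y$-edges. Every vertex meets edges of both kinds, and there are no $Y$-loops. Let $\nu_Q$ and $\nu_Y$ be the numbers of components formed by the two kinds of edge. The product of the $Y$-entries has mean $O(n^{\nu_Y-\nu})$, depending only on the pattern.

For a connected graph with at most four edges, the unrestricted sum of the product of $Q$-entries is $O(n)$. Vertices of degree one can be summed out, because $\mathbf 1$ is an eigenvector of $Q$. In what remains, the tree of two-edge-connected components has at most two leaves, since three would need six edges. For such graphs Mingo & Speicher (2012) bound the sum by $n$ times the product of the operator norms.

By inclusion and exclusion, the sum of the $Q$-products over distinct indices is then $O(n^{\nu_Q})$. It is $O(n^{\nu_Q-1})$ if some $Q$-component is a single loop, because $\operatorname{tr}Q=0$.

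Form the connected bipartite graph whose nodes are the components of the two kinds and whose edges are the $\nu$ vertices. The pattern contributes $O(n^{\nu_Q+\nu_Y-\nu})$, which is $O(1)$ unless this graph is a tree. A tree has at least two leaves, and each leaf is a $Q$-component consisting of loops at one vertex. The contribution is again $O(1)$ unless each leaf carries at least two loops. Only one pattern survives, and it contributes
$$y^4\,\frac{k-1}{n-1}\sum_{a\ne b}Q_{aa}^2Q_{bb}^2=\frac{nv^2}{(k-1)\beta^2(1-\beta)^2}+O(1).\qquad∎$$

*Proof of Corollary 1.* An independent uniform permutation of the columns changes neither the law of the data nor $v$. So the theorems apply conditionally on the unpermuted data.

If $v\to0$, Theorem 1 gives convergence at every point inside the limiting interval $(A^2,B^2)$. A dimension count supplies at least $p-m$ roots at 0 and $p+m-n$ roots at 1, and these account for the remaining mass. Conversely, weak convergence in probability implies $E\int f\,d(K-R)\to0$, so $Ev^2\to0$ by Theorem 3. This proves (a).

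For (b) we use the scatter matrix of Tyler (1987). For $n>p$ points of which any $p$ are linearly independent, the equation
$$\Sigma=\frac pn\sum_i\frac{z_iz_i^\top}{z_i^\top\Sigma^{-1}z_i}$$
has a positive definite solution, unique up to scale (Kent & Tyler (1988)). The required factors are $\gamma_i=(z_i^\top\Sigma^{-1}z_i)^{-1/2}$. With $\operatorname{tr}\Sigma=1$, uniqueness makes the rescaled observations exchangeable. Centering changes the projection by a difference of two projections of rank at most one, so $v\le2/n$. ∎

*Proof of Corollary 2.* Pair the $n=mk$ indices in a fixed way. Let $P$ project onto the centered vectors that are constant on pairs, so that $v=0$ and $p=n/2-1$. With groups as vertices and pairs as edges we obtain the configuration model. Its eigenvalues $z$, apart from one equal to $k$ and those equal to $-k$, correspond to the nonzero roots through $L=(k+z)/(2k)$. This substitution carries $p(1-R)$ into $m(1-F_k)+O(1)$.

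The multigraph is simple with probability bounded below, and is then uniformly distributed (Bollobás (1980)). Hence (2) gives the first assertion.

For the second, let $\mathcal E$ be the event that the groups drawn while $N>n/\log n$ span no loop or multiple edge. The expected number of loops and double edges that touch a later group is $O(1/\log n)$. So we may condition on $\mathcal E$ instead of on simplicity. By (9) and Lemma 3, the early steps contribute $o(\sqrt{\log n})$ to (8) in probability. The later centered angles remain martingale differences given $\mathcal E$, and the proof of Theorem 2 applies to them. ∎

\* \* \*

In practice these results add one step to Wachter's procedure. The analyst computes the leverages, which do not involve the group labels. If $nv^2$ is large, the plot can be expected to depart from the line even when the groups are exchangeable, and the observations should be rescaled as in Corollary 1(b). The interior points may then be given standard errors of $\sqrt{\log n}/\pi$ plotting positions, to leading order.

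The results have limitations. The constants have not been evaluated, and they grow near the ends of the support, so Theorems 1 and 2 say nothing sharp about the largest ratios. We have not proved a lower bound matching the term $\log n$ in (2). Groups of size two, groups of unequal or growing size, and alternative hypotheses are not treated.
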